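# Residualized and Optimal Coding of Interactions with Application to Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much collinearity can be removed from a regression by recoding its interactions, and how close residualizing each term on its lower-order terms comes to that limit. Let $d\ge2$ be the highest order in the model and $\kappa_*$ the smallest condition number among codings that respect the hierarchy of terms. For every full-rank design, residualization gives a condition number at most a constant times $\kappa_*^{2d}$, where the constant depends only on $d$. Rescaling the residuals by order lowers the exponent to $d+1$. Both exponents are sharp. We then introduce bisection coding, which is computed by semidefinite programming and guarantees $\kappa_*^{\lceil\log_2 d\rceil}$. It is exactly optimal for two-way interactions. None of these bounds depends on the number of terms or on distributional assumptions. As an application, we obtain a LASSO oracle inequality for residualized designs under a condition that does not depend on the coding.

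**Key Words:** interactions, residual centering, condition number, preconditioning, LASSO

## 1 Introduction

A researcher who includes an interaction in a regression must decide how to code it. She may multiply the raw variables, center them first, or subtract from the product some combination of its lower-order terms. Least squares returns the same fit in each case (Echambadi and Hess, 2007). Shrinkage estimators do not, and their guarantees depend on the eigenvalues of the coded design.

Ratkovic and Tingley (2017) confront this choice in models with hundreds of interactions. Before fitting their LASSOplus estimator, they replace each interaction with its residual from a regression on its own lower-order terms. They justify the step one interaction at a time, with the other terms partialled out. In use, however, the step is applied to all interactions at once, and each of these small regressions ignores the rest of the design. This raises a question that we have not found in the literature. *If some coding of the interactions gives a well-conditioned design, does residualization? And can a nearly best coding be computed?*

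We answer both parts. Write $\kappa_*$ for the best attainable condition number and $d$ for the highest order of interaction. First, residualization always achieves $O(\kappa_*^{2d})$, however many terms the model contains. Second, the exponent $2d$ is attained by actual products of variables. The best rescaling of the residuals has exponent exactly $d+1$. Third, a coding that uses the whole design does exponentially better in $d$. Our proposal, bisection coding, attains $\kappa_*$ itself for two-way interactions, $\kappa_*^2$ for three- and four-way interactions, and $\kappa_*^{\lceil\log_2d\rceil}$ in general.

The closest earlier result concerns models without interactions. Jambulapati et al. (2020), building on van der Sluis (1969), show that standardizing the columns achieves $\kappa_*^2$ and that this exponent is sharp. That is the case $d=1$ of our first result. For $d\geq 2$ the codings are triangular rather than diagonal, and we know of no earlier comparison with the best coding that is free of the number of terms.

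Section 2 defines the problem and reviews existing work. Section 3 introduces bisection coding, and Section 4 gives the guarantees for both methods. Section 5 treats the sparse models used in subgroup analysis, where terms may outnumber observations. Section 6 concludes, and the appendices contain all proofs.

## 2 Coding and Collinearity

### 2.1 Hierarchical Codings

We observe variables $z_1,\dots,z_p$ on $N$ units. A *term* $A$ is a nonconstant monomial in these variables, such as $z_1z_2$ or $z_1^2z_3$. Its *order* $|A|$ is its degree. We write $B\le A$ when $B$ divides $A$, and $B<A$ when in addition $B\neq A$. A *hierarchy* $\mathcal H$ is a finite set of terms that contains every nonconstant divisor of each of its members. It has $K$ terms, each of order at most $d$.

Let $x_A\in\mathbb R^N$ hold the values of term $A$, centered to remove the intercept. Collect these columns in $X$ and put $G=X^\top X$. Until Section 5, we assume $G$ is positive definite. We write $\kappa(G)$ for the ratio of its largest eigenvalue to its smallest, $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order.

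**Definition 1 (Hierarchical Coding).** *A coding is an invertible $K\times K$ matrix $T$ with $T_{BA}=0$ unless $B\le A$. It replaces $X$ with $XT$. The optimal condition number is*
$$\kappa_*=\kappa_*(G)=\min_{T}\ \kappa(T^\top GT).$$

The minimum is attained, because the codings with $I\preceq T^\top GT\preceq\kappa I$ form a compact set. Since divisibility is transitive, codings form a group. They are the changes of basis that preserve the column space of every sub-hierarchy. Changing the origin or units of a variable is one example.

### 2.2 Standard Practice: Centering and Standardizing

With main effects only, a coding is a diagonal matrix. Standardization then gives a condition number of at most $K\kappa_*$ (van der Sluis, 1969) and at most $\kappa_*^2$ (Jambulapati et al., 2020, Propositions 2 and 3). The best diagonal matrix can be found from linear matrix inequalities (Boyd et al., 1994). Jambulapati et al. (2023) give fast algorithms for this and other families of preconditioners that are linear in their parameters.

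With interactions, the usual advice is to center the variables before multiplying them (e.g., Smith and Sasaki, 1979). This carries no guarantee in terms of $\kappa_*$. For the hierarchy $\{z,z^2\}$, Gram–Schmidt orthogonalization is a coding, so $\kappa_*=1$. Yet if $z$ clusters tightly around two values of unequal frequency, the centered variable and its square are almost perfectly correlated.

### 2.3 Residualized Interactions

Regress $x_A$ on $\{x_B:B<A\}$. Let $s_A$ be the length of the residual, and $r_A$ the residual divided by $s_A$. The matrix $R$ with columns $r_A$ is the *residualized design*. Up to a common scale, it is the design of Ratkovic and Tingley (2017, Section 5.1). If $X$ is first replaced by any $XT$, the columns of $R$ change at most in sign.

This construction appears in three literatures. In applied regression it is called residual centering (Lance, 1988).

In nonparametric statistics it is the hierarchical orthogonality of the functional ANOVA decomposition. Stability bounds there are due to Stone (1994), Chastaing, Gamboa and Prieur (2012), and Ferrere et al. (2026), among others. They start from assumptions on the covariate distribution, such as a density bounded away from zero, and make no comparison with the best coding.

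In numerical analysis it is a factorized sparse approximate inverse (Kolotilina and Yeremin, 1993). Among factors with the same zero pattern, it minimizes the ratio of the arithmetic to the geometric mean of the eigenvalues (Kaporin, 1994). That property alone bounds the condition number only by a quantity exponential in $K$. Brarda et al. (2026) instead tune such factors by gradient methods on nonconvex spectral criteria.

## 3 Bisection Coding: The Proposed Method

The method is recursive. Its input is a positive definite matrix $G$ indexed by the terms of $h$ consecutive orders, and we begin with $h=d$. Codings and $\kappa_*(G)$ are defined on such an index set as before.

Let $L$ contain the terms in the lowest $\lceil h/2\rceil$ orders and $U$ the rest. Define
$$\Gamma=G_{LL}^{-1}G_{LU},\qquad \Sigma=G_{UU}-G_{UL}G_{LL}^{-1}G_{LU}.$$
These are the coefficients and residual cross-products from regressing the upper terms on all the lower terms. Call an $L\times U$ matrix $C$ *admissible* if $C_{BA}=0$ unless $B<A$. By transitivity, the codings are exactly the products
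$$T=\begin{pmatrix}I&-C\\0&I\end{pmatrix}\begin{pmatrix}T_L&0\\0&T_U\end{pmatrix},\tag{1}$$
where $C$ is admissible and $T_L,T_U$ are codings of the two parts.

**One or two orders.** If $h\le2$, find the smallest $\kappa\ge1$ for which there are diagonal matrices $P,Q$ and an admissible $C$ with
$$\begin{pmatrix}-\kappa G_{LL}^{-1}&\Gamma\\ \Gamma^\top&\Sigma/\kappa\end{pmatrix}\preceq\begin{pmatrix}-P&C\\ C^\top&Q\end{pmatrix}\preceq\begin{pmatrix}-G_{LL}^{-1}&\Gamma\\ \Gamma^\top&\Sigma\end{pmatrix}.\tag{2}$$
Return (1) with $T_L=P^{1/2}$ and $T_U=Q^{-1/2}$. When $h=1$, only the upper left blocks are present.

**Three or more orders.** If $h\ge3$, proceed in three steps.

1. Choose an admissible $C$ that minimizes $e(C)=\|G_{LL}^{1/2}(\Gamma-C)\Sigma^{-1/2}\|$.
2. Apply the method to $G_{LL}$ and to $\Sigma$. Multiply the resulting codings $T_L,T_U$ by scalars so that $T_L^\top G_{LL}T_L$ and $T_U^\top\Sigma T_U$ each have smallest eigenvalue one.
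3. Return (1), with $T_U$ divided by $\sqrt{1+e(C)^2}$.

The first step has a statistical meaning. The largest canonical correlation between the lower terms $X_L$ and the adjusted upper terms $X_U-X_LC$ is
$$\psi(C)=e(C)\big/\sqrt{1+e(C)^2}.$$
Each interaction is still adjusted only by its own lower-order terms, but the adjustments are chosen jointly to minimize this correlation.

**Computation.** Minimizing $e(C)$ is a semidefinite program. For fixed $\kappa$, the inequalities (2) are linear in $(P,C,Q)$, and they weaken as $\kappa$ grows, so a binary search finds the smallest value. There are fewer than $2d$ problems in all, each with matrices of dimension at most $K$.

## 4 Properties of the Two Codings

We first establish the guarantee for bisection coding. We then determine the worst case of residualization and compare the two.

### 4.1 Preliminary Results

The matrix $T^\top GT$ is quadratic in the coding. With two orders, however, the problem becomes linear in suitable coordinates.

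**Lemma 1.** *Let $h\le2$. The system (2) is feasible if and only if $\kappa\ge\kappa_*(G)$. Any solution gives a coding with $I\preceq T^\top GT\preceq\kappa I$.*

With more orders, each split costs at most one factor of $\kappa_*$.

**Lemma 2.** *Let $h\geq3$, and let $\psi=\psi(C)$ for the minimizer in step 1. Then*

1. *$\kappa_*(G_{LL})\le\kappa_*(G)$ and $\kappa_*(\Sigma)\le\kappa_*(G)$;*
2. *$(1+\psi)/(1-\psi)\le\kappa_*(G)$;*
3. *the coding returned in step 3 satisfies*
$$\kappa(T^\top GT)\le\frac{1+\psi}{1-\psi}\max\left\{\kappa(T_L^\top G_{LL}T_L),\ \kappa(T_U^\top\Sigma T_U)\right\}.$$

**Proofs:** See Appendix A.

### 4.2 The Guarantee for Bisection Coding

**Proposition 1 (Near-Optimality of Bisection).** *Bisection coding attains $\kappa_*$ when $d\le2$. For every $d\ge2$,*
$$\kappa(T^\top GT)\le\kappa_*^{\lceil\log_2d\rceil}.$$
*If each value of $\kappa$ in (2) and each ratio $(1+\psi)/(1-\psi)$ is minimized only within a factor $1+\varepsilon$, the bound holds with $(1+\varepsilon)\kappa_*$ in place of $\kappa_*$.*

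**Proof:** See Appendix A.

The proof uses nothing about monomials beyond their ordering. It therefore applies to triangular preconditioners whose zero pattern is any partial order with no chain of more than $d$ elements. One takes the order of an index to be the size of the longest chain ending there.

### 4.3 The Worst Case of Residualization

Define $a_0=1$ and $a_k=\sum_{j=1}^k\binom kj a_{k-j}$, so that $a_1,a_2,a_3=1,3,13$. For $\kappa\ge1$, put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad c_d=\Big\{\sum_{k=1}^d(a_k-1)\Big\}^{1/2},\qquad u=(1+c_d\rho)^2,\qquad v=\Big\{1+\sum_{i=1}^{d-1}(c_d\rho)^i\Big\}^2.\tag{3}$$
Both $u$ and $v$ are bounded in terms of $d$ alone, and both tend to one as $\kappa\to1$. For two-way interactions, $uv<34$.

**Proposition 2 (Upper Bounds for Residualization).** *For any $\kappa\ge\kappa_*$,*
$$v^{-1}\kappa^{-d}I\preceq R^\top R\preceq u\,\kappa^dI,\qquad\text{and hence}\qquad\kappa(R^\top R)\le uv\,\kappa^{2d}.$$
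*If each column $r_A$ is multiplied by $\kappa^{-|A|/2}$, the condition number is at most $uv\,\kappa^{d+1}$.*

**Proof:** See Appendix B.

The difficulty is that one main effect may be subtracted from arbitrarily many interactions. The proof shows that the total of these adjustments is controlled by $\kappa_*$, at the cost of one factor per order. That cost is real.

**Proposition 3 (Both Exponents Are Sharp).** *For every $d\ge2$ and $n\ge1$ there is a data set, with $\mathcal H$ consisting of all products of at most $d$ distinct variables, such that*
$$\kappa_*\le10n,\qquad\kappa(R^\top R)\ge81^{-d}n^{2d},\qquad\kappa(DR^\top RD)\ge\tfrac15\,9^{-d}n^{d+1}$$
*for every invertible diagonal matrix $D$. Residualizing raises the variance inflation factor of one main effect from at most $4$ to at least $9^{-d}n^d$.*

**Proof:** See Appendix C.

One might hope to do better with another term-by-term rule. Call a coding rule *local* if column $A$ of $T$ depends only on the cross-products of $\{x_B:B\le A\}$. Call it *invariant* if recoding its input changes each output column only by a scalar multiple.

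**Lemma 3.** *Every local, invariant rule returns scalar multiples of the $r_A$.*

**Proof:** See Appendix C.

By Proposition 3, no such rule has an exponent below $d+1$, even when followed by the best rescaling for the design at hand.

### 4.4 Comparison of Codings

Table 1 collects the results.

| Coding | $d=2$ | $d=3$ | $d=4$ | General $d\ge2$ |
|---|---|---|---|---|
| Residualize and standardize | 4 | 6 | 8 | $2d$ |
| Residualize and rescale optimally | 3 | 4 | 5 | $d+1$ |
| Bisection | 1 | 2 | 2 | $\lceil\log_2d\rceil$ |

Table 1: **Exponents of $\kappa_*$ Across Codings.** The first two rows are exact worst-case exponents. The last row gives upper bounds, which hold with leading constant one.

## 5 Application to Subgroup Analysis

A subgroup analysis often has $K>N$, so that every coding of the full model is singular. Residualization has an advantage here. Since $r_A$ depends only on $A$ and its divisors, it is the same vector in every sub-hierarchy that contains $A$. Proposition 2 thus applies to all small submodels at once.

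Let $\kappa_*[m]$ be the largest value of $\kappa_*$ over the sub-hierarchies formed by at most $m$ terms and their divisors. We set it to infinity if any of them is singular. This quantity does not depend on how the model was coded, and each submodel may use its own best coding.

**Proposition 4 (A Coding-Free Oracle Inequality).** *Let $Y=\beta_0\mathbf 1+\mu+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$, where $\mu$ lies in the column space of a sub-hierarchy with $s\geq 1$ terms. With $u,v$ as in (3), suppose*
$$\kappa_*\big[\,s+\lceil36\,uv\,\kappa^{2d}s\rceil\,\big]\le\kappa.$$
*For $0<\eta<1$, let $\widehat\alpha$ minimize $\frac12\|Y-R\alpha\|^2+\lambda\|\alpha\|_1$ with $\lambda^2=8\sigma^2\log(2K/\eta)$. Then, with probability at least $1-\eta$,*
$$\frac1N\|R\widehat\alpha-\mu\|^2\le288\,v\,\kappa^d\,\frac{\sigma^2s\log(2K/\eta)}{N}.$$

**Proof:** See Appendix D.

For fixed $d$ and $\kappa$ this is the usual sparse rate. The researcher obtains it whenever good codings of the small submodels exist, without having to find them.

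## 6 Conclusion

At any fixed order of interaction, residualization gives a bounded condition number exactly when some hierarchical coding does. Its loss relative to the best coding is nonetheless a power that grows linearly in the order, and every local, invariant rule shares this defect. Bisection coding eliminates the loss for two-way interactions and makes the exponent logarithmic in general.

These are worst-case results. The designs in Proposition 3 rely on rare, extreme observations, and the loss in a typical survey may be far smaller. Bisection coding needs a positive definite cross-product matrix, and its interactions need not be orthogonal to their lower-order terms. We do not know whether $\kappa_*$ can be computed efficiently for $d\geq3$, or whether an efficient method can have an exponent bounded in $d$.

## A Proofs for Bisection Coding

We use Wielandt's inequality (Horn and Johnson, 2013, Section 7.4). If $I\preceq H\preceq\kappa I$ and $f^\top g=0$, then
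$$|f^\top Hg|\le\frac{\kappa-1}{\kappa+1}\,(f^\top Hf)^{1/2}(g^\top Hg)^{1/2}.\tag{4}$$
Write $G[a,b]$ for the quadratic form of $G$ at the vector with blocks $a\in\mathbb R^L$ and $b\in\mathbb R^U$. Completing the square gives
$$G[a,b]=(a+\Gamma b)^\top G_{LL}(a+\Gamma b)+b^\top\Sigma b.\tag{5}$$

### A.1 Proof of Lemma 1

The matrix on the right of (2) is $G$ swept on $L$, also called its principal pivot transform. Denote it $\operatorname{sw}(G)$. This map is known to be monotone (Pascoe and Tully-Doyle, 2022), and we verify the two-sided version that we need. From (5),
$$\operatorname{sw}(G)[y,b]=\min_a\{G[a,b]-2y^\top a\},\qquad G[a,b]=\max_y\{\operatorname{sw}(G)[y,b]+2y^\top a\}.$$
Hence, for positive definite matrices, $G_1\preceq G_2$ if and only if $\operatorname{sw}(G_1)\preceq\operatorname{sw}(G_2)$.

For a coding (1), let $\Omega=(TT^\top)^{-1}$. Then
$$\Omega[a,b]=\|T_L^{-1}(a+Cb)\|^2+\|T_U^{-1}b\|^2.$$
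Comparison with (5) shows that $\operatorname{sw}(\Omega)$ is the middle matrix of (2), with $P=T_LT_L^\top$ and $Q=(T_UT_U^\top)^{-1}$. The left matrix is $\operatorname{sw}(G/\kappa)$. So (2) is equivalent to $G/\kappa\preceq\Omega\preceq G$, and therefore to $I\preceq T^\top GT\preceq\kappa I$.

When $h\le2$, the codings $T_L$ and $T_U$ are diagonal, so $P$ and $Q$ range over all positive diagonal matrices. Every solution of (2) is of this kind, since $P\succeq G_{LL}^{-1}$ and $Q\succeq\Sigma/\kappa$. ∎

### A.2 Proof of Lemma 2

For any coding (1), put
$$y=G_{LL}^{1/2}T_La,\qquad z=\Sigma^{1/2}T_Ub,\qquad E=G_{LL}^{1/2}(\Gamma-C)\Sigma^{-1/2}.$$
By (5),
$$(T^\top GT)[a,b]=\|y+Ez\|^2+\|z\|^2.\tag{6}$$

**Part 1.** Take an optimal coding, scaled so that
$$\|a\|^2+\|b\|^2\le\|y+Ez\|^2+\|z\|^2\le\kappa_*(\|a\|^2+\|b\|^2).$$
Setting $b=0$ gives $\kappa(T_L^\top G_{LL}T_L)\le\kappa_*$. Minimizing each of the three expressions over $a$ gives $\|b\|^2\le\|z\|^2\le\kappa_*\|b\|^2$, so $\kappa(T_U^\top\Sigma T_U)\le\kappa_*$.

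**Part 2.** For the same coding, apply (4) to the vectors $(a,0)$ and $(0,b)$:
$$|y^\top Ez|\le\frac{\kappa_*-1}{\kappa_*+1}\,\|y\|\,(\|Ez\|^2+\|z\|^2)^{1/2}.$$
Taking $y,z$ to be leading singular vectors of $E$ shows that this coding's $C$ has $\psi(C)\le(\kappa_*-1)/(\kappa_*+1)$. The minimizer in step 1 does at least as well, and rearranging gives the claim.

**Part 3.** This calculation parallels the classical one for scaling two blocks (Eisenstat, Lewis and Schultz, 1982). Now define $y,z,E$ from steps 1 and 2. Step 3 multiplies $z$ by $\tau=(1+\|E\|^2)^{-1/2}$, where $\tau^2=1-\psi^2$. The form (6) becomes
$$\|y+w\|^2+(1-\psi^2)\|z\|^2,\qquad w=\tau Ez,\quad\|w\|\le\psi\|z\|.$$
If $\psi>0$, the inequality $2|y^\top w|\le\psi\|y\|^2+\|w\|^2/\psi$ gives
$$(1-\psi)\|y\|^2-(\psi-\psi^2)\|z\|^2\le\|y+w\|^2\le(1+\psi)\|y\|^2+(\psi+\psi^2)\|z\|^2.$$
These bounds are trivial if $\psi=0$. The form thus lies between $1-\psi$ and $1+\psi$ times $\|y\|^2+\|z\|^2$. By the scaling in step 2, the ratio of $\|y\|^2+\|z\|^2$ to $\|a\|^2+\|b\|^2$ lies between one and the larger of the two condition numbers. ∎

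### A.3 Proof of Proposition 1

We show by induction on $h$ that the exponent is at most $\max\{1,\lceil\log_2h\rceil\}$. Lemma 1 covers $h\le2$. For $h\ge3$, both subproblems have at most $\lceil h/2\rceil$ orders, and their optimal condition numbers are at most $\kappa_*$ by part 1 of Lemma 2. Parts 2 and 3 then give the exponent $1+\lceil\log_2\lceil h/2\rceil\rceil=\lceil\log_2h\rceil$. With approximate minimizers, each factor $\kappa_*$ becomes $(1+\varepsilon)\kappa_*$. ∎

## B Proof of the Upper Bounds for Residualization

Recoding changes the $r_A$ at most in sign, so we may assume that $X$ is already optimally coded and scaled:
$$\|b\|^2\le\|Xb\|^2\le\kappa\|b\|^2\quad\text{for all }b.\tag{7}$$
The vector $s_Ar_A$ has coefficient one on $x_A$ and is no longer than $x_A$. Hence $1\le s_A\le\sqrt\kappa$.

### B.1 Interactions That Share a Lower-Order Term

Fix an order $k$ and numbers $\alpha_A$ for the terms of that order. For $B\in\mathcal H$ with $|B|\le k$, define
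$$f_B=\sum_{A\ge B,\ |A|=k}\alpha_Ar_A,\qquad t_B=\sum_{A\ge B,\ |A|=k}\alpha_A^2.$$
Expand $f_B=\sum_Fb_Fx_F$, and let $g_B=\sum_{F\not\le B}b_Fx_F$. With $m=k-|B|$, we claim that
$$\|f_B\|^2\le a_m\kappa^mt_B,\qquad\text{and, if }m\ge1,\qquad\|g_B\|^2\le a_m\kappa^mt_B.\tag{8}$$

We use induction on $m$. The case $m=0$ holds because $\|r_B\|=1$. For $m\ge1$, each $r_A$ in the sum is orthogonal to every $x_F$ with $F\le B$. Thus $f_B$ is orthogonal to $f_B-g_B$, which gives $\|f_B\|\le\|g_B\|$. It remains to bound $g_B$.

Suppose $F\not\le B$ and $b_F\ne0$, and let $B'$ be the least common multiple of $B$ and $F$. The column $x_F$ enters $r_A$ only if $F\le A$. So among the terms $A\ge B$, only those with $A\ge B'$ contribute to $b_F$. It follows that $B'\in\mathcal H$, that $B'>B$ with $|B'|\le k$, and that $b_F$ is also the coefficient of $x_F$ in $f_{B'}$.

Group the terms $F$ by $B'$. By the left side of (7), the squared coefficients in each group sum to at most $\|f_{B'}\|^2$. The right side of (7) and the induction hypothesis give
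$$\|g_B\|^2\le\kappa\sum_{B'>B,\ |B'|\le k}\|f_{B'}\|^2\le\kappa\sum_{j=1}^m\binom mj a_{m-j}\kappa^{m-j}t_B\le a_m\kappa^mt_B.$$
The binomial coefficient appears because the monomial $A/B$ has at most $\binom mj$ divisors of degree $j$. This proves (8).

### B.2 Proof of Proposition 2

Write $R=XD_s^{-1}(I+M)$, where $D_s=\operatorname{diag}(s_A)$ and $M_{BA}=0$ unless $B<A$. Let $M_{jk}$ be the block of $M$ with rows of order $j$ and columns of order $k>j$. For $|B|=j$, in the notation above,
$$(M_{jk}\alpha)_B=s_Bb_B=r_B^\top(f_B-g_B)=-r_B^\top g_B.$$
The coefficient vectors of $r_B$ and $g_B$ have disjoint supports, so (4) gives $|r_B^\top g_B|\le\rho\|g_B\|$. Square, apply (8), and sum over $B$ to get
$$\|M_{jk}\|^2\le\rho^2\binom kj a_{k-j}\,\kappa^{k-j}.$$

Let $W=\operatorname{diag}(\kappa^{|A|/2})$ and $\widetilde M=WMW^{-1}$. This conjugation cancels the powers of $\kappa$, so
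$$\|\widetilde M\|^2\le\sum_{j<k}\|\widetilde M_{jk}\|^2\le\rho^2\sum_{k=1}^d\sum_{j=1}^{k-1}\binom kja_{k-j}=c_d^2\rho^2.$$
Since $\widetilde M^d=0$, we have $\|I+\widetilde M\|^2\le u$ and $\|(I+\widetilde M)^{-1}\|^2\le v$. Now
$$RW^{-1}=X\cdot D_s^{-1}W^{-1}\cdot(I+\widetilde M).$$
The squared singular values of the three factors lie in $[1,\kappa]$, $[\kappa^{-d-1},\kappa^{-1}]$ and $[1/v,u]$. Those of $RW^{-1}$ therefore lie in $[\kappa^{-d-1}/v,\ u]$, which is the second claim. Multiplying on the right by $W$, whose squared singular values lie in $[\kappa,\kappa^d]$, gives the first. ∎

## C Proofs of the Lower Bounds

We prove Proposition 3 for an idealized cross-product matrix and then approximate that matrix with data.

### C.1 An Idealized Design

Consider the tree of words $w$ of length $0,\dots,d$ in the letters $1,\dots,n$. Let $\operatorname{pa}(w)$ be $w$ with its last letter removed. Each word of length $1,\dots,d-1$ has one variable $z_w$, and each word of length $d$ has two, $z_{w+}$ and $z_{w-}$.

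A *path term* is the product of $z_{w\pm}$ with the variables of the $d-1$ nonempty proper prefixes of $w$. There are $2n^d$ of them. Main effects and path terms are *active*, and all other terms are *inactive*.

Take orthonormal vectors: one $\xi_w$ for each word, and a separate $\zeta$ for each term. Assign the columns
$$x_w=\xi_{\operatorname{pa}(w)}+\xi_w+\zeta,\qquad x_{w\pm}=\xi_{\operatorname{pa}(w)}\pm\xi_w+\zeta,\qquad y_{w\pm}=\pm\sqrt n\,\xi_w+\zeta$$
to the main effects $z_w$, the main effects $z_{w\pm}$, and the path terms, respectively. An inactive term has its own $\zeta$ as its column.

The cross-product matrix is $G^\circ=I+\sum_w\ell_w\ell_w^\top$, where $\ell_w$ lists the loadings on $\xi_w$. Each $\|\ell_w\|^2\le2n+2$. Distinct words whose lengths have the same parity give vectors $\ell_w$ with disjoint supports. Hence
$$I\preceq G^\circ\preceq(4n+5)I.\tag{9}$$
In particular, every main effect has variance inflation factor $G^\circ_{AA}\,[(G^\circ)^{-1}]_{AA}\le3$.

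### C.2 Its Residuals

The $d$ main effects on a path have a tridiagonal cross-product matrix $J$, with $3$ on the diagonal and $1$ beside it. Let $\gamma$ be the last column of $J^{-1}$. Inactive terms play no part in residualizing a path term, so its regression coefficients are $\sqrt n\,\gamma$. Its squared residual length is $s^2=n+1-n\gamma_d$.

Cramer's rule and Hadamard's inequality give $|\gamma_1|=1/\det J\ge3^{-d}$. Also, $1/\gamma_d$ is the squared distance from $x_{w\pm}$ to the span of the earlier main effects on the path, which is at least $2$. So $n/2\le s^2\le2n$.

**The largest eigenvalue.** For each path term $A$, we have $(\xi_\varnothing^\top r_A)^2=n\gamma_1^2/s^2\ge\gamma_1^2/2$. Therefore
$$\lambda_{\max}(R^\top R)\ge\|R^\top\xi_\varnothing\|^2\ge\gamma_1^2n^d.\tag{10}$$

**The smallest eigenvalue.** Let $f$ be the sum of the $m=2n^{d-1}$ columns $y_{w\pm}$ whose words begin with the letter $1$. The $\xi_w$ cancel, so $\|f\|^2=m$. Write $f=R\alpha$. Since $x_1=\sqrt3\,r_1$, the coefficient on the main effect $z_1$ is $\alpha_1=m\sqrt{3n}\,\gamma_1$. By Cauchy–Schwarz,
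$$\frac1{\lambda_{\min}(R^\top R)}\ge\big[(R^\top R)^{-1}\big]_{11}\ge\frac{\alpha_1^2}{\|f\|^2}=6\gamma_1^2n^d.\tag{11}$$
The diagonal entry in (11) is the new variance inflation factor of $z_1$. Combining (10) and (11) gives $\kappa(R^\top R)\ge6\cdot81^{-d}n^{2d}$.

**Arbitrary rescaling.** Let $\delta$ be the smallest $|D_{AA}|$ among path terms, attained at a term $A$ with word $w$. As in (10), $\lambda_{\max}(DR^\top RD)\ge\delta^2\gamma_1^2n^d$. The vector $y_{w+}+y_{w-}$ has squared length $2$, and its coefficient on $D_{AA}r_A$ has magnitude $s/\delta$. So $\lambda_{\min}(DR^\top RD)\le4\delta^2/n$, and
$$\kappa(DR^\top RD)\ge\tfrac14\,9^{-d}n^{d+1}.\tag{12}$$

### C.3 Realizing the Design with Products

Let $\phi(z)\in\mathbb R^K$ list the values of all terms at a point $z$. Let $\mathcal C$ be the closed convex cone generated by the matrices $\phi(z)\phi(z)^\top$.

First, every member of $\mathcal C$ is a limit of positive multiples of matrices $X^\top X$ from data. To see this, use rational weights and repeat observations. Then append enough observations with $z=0$ that the correction for centering is negligible.

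Second, $e_Ae_A^\top\in\mathcal C$ for every coordinate vector $e_A$. Set the variables in $A$ to $t$ and the rest to zero. Then $\phi(z)/t^{|A|}\to e_A$ as $t\to\infty$.

Third, on the active coordinates, each $\ell_w$ is a limit of multiples of $\phi(z)$. There are two cases.

- If $w$ has length less than $d$, then $\ell_w$ is supported on main effects. Set $z$ to $\varepsilon$ times these loadings. On the active coordinates, $\phi(z)/\varepsilon\to\ell_w$ as $\varepsilon\to0$.
- If $w$ has length $d$, set $z_{w\pm}=\pm t$. Set the first variable on the path to $\sqrt n$, the other prefix variables to $1$, and all remaining variables to zero. On the active coordinates, $\phi(z)/t\to\ell_w$ as $t\to\infty$.

Thus $\mathcal C$ contains matrices whose active block is arbitrarily close to that of $G^\circ$. Given one, add $t\,e_Ae_A^\top$ for every inactive $A$, and divide the inactive rows and columns by $\sqrt t$. As $t\to\infty$, the inactive block tends to $I$ and the cross block tends to zero. So $G^\circ$ is a limit of matrices $\Delta X^\top X\Delta$, with $X$ from data and $\Delta$ positive diagonal.

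Such a $\Delta$ is a coding. It changes neither $R$ nor the variance inflation factors, and $R^\top R$ is a continuous function of a positive definite cross-product matrix. We can therefore place the actual $R^\top R$ between $1-\varepsilon$ and $1+\varepsilon$ times the idealized one in the semidefinite order. This comparison survives multiplication on both sides by any $D$. For small $\varepsilon$, the bounds (9)–(12) give Proposition 3. ∎

### C.4 Proof of Lemma 3

Write the output for term $A$ as $c\,r_A+f$, with $c\ne0$ and $f$ in the span of $\{x_B:B<A\}$. Replacing $x_A$ by $x_A-2s_Ar_A$ is a recoding, and it leaves the cross-products of $\{x_B:B\le A\}$ unchanged. By locality, the new output is $-c\,r_A+f$. By invariance, the two outputs are proportional, which forces $f=0$. ∎

## D Proof of the Oracle Inequality

Put $\theta_-=\kappa^{-d}/v$, $\theta_+=u\kappa^d$ and $q=\lceil36s\theta_+/\theta_-\rceil$. Suppose $b$ has at most $s+q$ nonzero entries. Applying Proposition 2 to the sub-hierarchy generated by its support gives
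$$\theta_-\|b\|^2\le\|Rb\|^2\le\theta_+\|b\|^2.\tag{13}$$
Codings preserve the column spaces of sub-hierarchies, so $\mu=R\alpha^o$ with $\alpha^o$ supported on a set $S$ of size $s$. From here the argument is that of Bickel, Ritov and Tsybakov (2009).

By the Gaussian tail bound and a union bound, $\max_A|r_A^\top\epsilon|\le\lambda/2$ with probability at least $1-\eta$. On this event, let $\delta=\widehat\alpha-\alpha^o$. The intercept drops out because the columns are centered. Comparing the objective at $\widehat\alpha$ and $\alpha^o$ gives
$$\|R\delta\|^2+\lambda\|\delta_{S^c}\|_1\le3\lambda\|\delta_S\|_1.\tag{14}$$

Divide $S^c$ into successive blocks $S_1,S_2,\dots$ of size $q$, in decreasing order of $|\delta_A|$, with the last block possibly smaller. Then
$$\sum_{j\ge2}\|\delta_{S_j}\|\le\|\delta_{S^c}\|_1/\sqrt q\le3\sqrt{s/q}\,\|\delta_S\|.$$
By (13) and the choice of $q$,
$$\|R\delta\|\ge\sqrt{\theta_-}\,\|\delta_{S\cup S_1}\|-\sqrt{\theta_+}\sum_{j\ge2}\|\delta_{S_j}\|\ge\tfrac12\sqrt{\theta_-}\,\|\delta_S\|.$$
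Substituting into (14) gives $\|R\delta\|^2\le6\lambda\sqrt{s/\theta_-}\,\|R\delta\|$. Hence $\|R\delta\|^2\le36\lambda^2s/\theta_-$, which is the stated bound after dividing by $N$. ∎
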